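\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\RB{\mathbb{R}}
\def\GB{\mathbb{G}}
\def\GC{\mathcal{G}}
\def\LC{\mathcal{L}}
\def\KC{\mathcal{K}}
\def\lV{\underline{V}}
\def\uV{\overline{V}}
\def\la{\lambda}
\def\si{\sigma}
\def\ep{\varepsilon}

\begin{document}

\title{Confluence and the existence of equilibria in singular control games, with applications to mean-field harvesting and investment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a stochastic game between two singular controllers, with state-dependent directions and prices, has a solution. Controls are continuous and coefficients are bounded and regular, but neither concavity nor ellipticity is assumed. A zero-sum Markovian game with positive prices and irreversible controls has a value for every running payoff vanishing at infinity if and only if it is \emph{confluent}: any two diverging moves of the players can be rejoined at no greater cost. The value is then the unique viscosity solution of an Isaacs equation with two opposite gradient constraints. For linearly independent directions, confluence is a sign condition on Poisson brackets. We also treat non-zero-sum mean-field games with asymmetric information, scalar finite-fuel controls and strategies with delay. They have $\ep$-Nash equilibria if the directions commute and one of the players never gains by moving first. In the zero-sum case, with atomless common initial information, this condition is also necessary for existence for all payoffs and initial states.
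\end{abstract}

\section{Introduction}

Two fleets fish the same stock, or two firms build capacity for the same market. Each may act as fast as it likes and pays in proportion to what it does, so each uses a singular control. Suppose that both want to act at the same moment. Who goes first? The model does not say, because it has no speed limit. If the effect or the price of an action depends on the state, then the order matters, and each player may want to be a little faster than the other. It is then not clear that the game has any solution.

Hu, \O ksendal and Sulem (2014) \cite{HOS} set up a general game of this kind, with mean-field terms, asymmetric information, and directions and prices which depend on the state. Their maximum principles describe an open-loop equilibrium when there is one, and leave existence open in general. In this paper we ask \emph{which directions and prices make the game solvable, whatever the other payoffs are}. By a solution we mean a value or an $\ep$-Nash equilibrium, in strategies which react to the opponent.

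Existence has so far been obtained under special structure. See Dianetti \& Ferrari \cite{DF} for submodular games, Dianetti \cite{D} for linear-quadratic games, and De Angelis \& Ferrari \cite{DAF} for one-dimensional games. The difficulty of defining closed-loop play is discussed by Back \& Paulsen \cite{BP} and Steg \cite{St}. Schied et al.\ \cite{SSZ} found non-existence in a market impact game. Denkert \& Horst \cite{DH} allow nonlinear jump impact in games with a continuum of small players. In the zero-sum case there is a theory for one singular controller against a stopper (Hern\'andez-Hern\'andez et al.\ \cite{HSZ}, Bovo et al.\ \cite{BDI,BDP}), and for two impulse controllers with fixed costs (Cosso \cite{C}). We know of no general criterion for two singular controllers. The closest model for one is the theory of Dynkin games, where a value exists if each player prefers that the other stops first \cite{LM,DMP}.

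Our results are the following. The coefficients are bounded and regular throughout.
\begin{itemize}
\item For zero-sum Markovian games with positive prices and finitely many directions we introduce a deterministic property of the directions and prices, which we call confluence. It holds if and only if, for every running payoff vanishing at infinity, an arbitrarily small advantage in price outweighs any advantage in speed. For irreversible controls it holds if and only if the game has a value for every such payoff (Theorem \ref{main}).
\item For irreversible controls the games with speed limits converge whenever the ratio of the speeds converges to a positive number. Under confluence the limit does not depend on the ratio, and it uniquely solves an Isaacs equation (Theorem \ref{isaacs}).
\item Under a linear independence assumption, confluence means that moving first brings no advantage at those gradients where both players are ready to act (Theorem \ref{bracket}). In particular, if each player has one direction and the Lie bracket leaves their span, then for any choice of prices some running payoff admits no value.
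\item For non-zero-sum mean-field games with asymmetric information and scalar finite-fuel controls we give a sufficient and a necessary condition for the existence of $\ep$-Nash equilibria for all payoffs (Theorems \ref{mfs} and \ref{mfn}). The mean field creates a second kind of race, between actions on \emph{different} individuals. The two conditions coincide in the zero-sum case. In general a gap remains between them.
\end{itemize}
We do not claim the existence of exact equilibria, and we do not include regular controls.

Several tools come from elsewhere. The strategy in Theorem \ref{verif} is in the spirit of Krasovskii \& Subbotin \cite{KS} and S\^irbu \cite{Si}, and its logarithmic kernel is borrowed from Crippa \& De Lellis \cite{CD}. The word confluence comes from rewriting theory, where the passage from a local to a global condition is Newman's lemma \cite{N}. Brackets govern commutation in impulsive control \cite{BR} and in multi-time Hamilton--Jacobi equations \cite{BT}. Postponing a control in order to exploit a second-mover advantage is an idea used for Dynkin games in \cite{DMP}.

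The plan is as follows. Section 2 contains three examples. Section 3 treats zero-sum Markovian games, and Section 4 reduces confluence to brackets. Section 5 treats general mean-field games. In Section 6 we return to the examples.

\section{Three motivating examples}

\subsection{Two fleets harvesting a mean-field system}\label{ex1}
Let the population at a typical site follow
\[
dX(t)=b(t,X(t),Y(t))dt+\si(t,X(t),Y(t))dB(t)-d\xi_1(t)-d\xi_2(t),\quad Y(t)=E[\varphi(X(t))],
\]
where $\varphi'>0$. Fleet $i$ has a quota $\xi_i(T)\le1$ and earns $h_i(X(t),Y(t))$ per unit harvested. Unused quota is redeemed at a price $K\ge\sup h_i$. The fleets may also have other payoffs, such as a conservation subsidy. This is a two-player version, with bounded coefficients, of the harvesting model of \cite{HOS}. For which revenues $h_i$ can we be sure of an equilibrium?

\subsection{Irreversible investment with interacting prices}\label{ex2}
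Two firms with different information build capacities $\xi_1,\xi_2\le 1$ to serve a demand $X(t)\geq 0$. In \cite{HOS} each firm receives $\pi(t)\min(X(t),\xi_1(t)+\xi_2(t))$ per unit time and buys capacity at an exogenous price. Suppose instead that firm $i$ pays $c_i(\xi_1,\xi_2)\geq 0$ per unit. The rival's investment may lower this price through learning, or raise it through congestion. Does the sign matter for existence?

\subsection{A zero-sum game with two instruments}\label{ex3}
Two players steer a diffusion in the plane, each at unit price:
\[
dX(t)=b(X(t))dt+\si(X(t))dB(t)+(1,0)\,d\xi(t)+\big(0,a(X_1(t))\big)\,d\zeta(t),\qquad a>0.
\]
The first player wants $E\int_0^Tf(t,X(t))dt$ to be large and the second wants it to be small. The prices are constant, but the first instrument changes the efficiency of the second. For which functions $a$ does the game have a value?

\section{The value of a zero-sum singular control game}

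\subsection{Problem statement}

Let $I_1,I_2$ be disjoint nonempty finite sets and $I=I_1\cup I_2$. Player 1 chooses $\xi=(\xi_i)_{i\in I_1}$ and player 2 chooses $\zeta=(\zeta_j)_{j\in I_2}$. These \emph{controls} are continuous, nondecreasing and integrable. They vanish at the initial time $t$ and are adapted to the augmented filtration generated by the increments of a Brownian motion $B$ after $t$. The state in $\RB^d$ starts at $X(t)=x$ and satisfies
\[
dX=b(X)ds+\si(X)dB+\sum_{i\in I_1}\la_i(X)d\xi_i+\sum_{j\in I_2}\la_j(X)d\zeta_j .
\]
Player 1 maximizes, and player 2 minimizes,
\[
J^\theta(\xi,\zeta)=E\Big[\int_t^Tf(s,X)ds-\sum_{i\in I_1}\int_t^T(c_i(X)-\theta)d\xi_i+\sum_{j\in I_2}\int_t^T(c_j(X)+\theta)d\zeta_j\Big].
\]
We assume that $b,\si$ are bounded and Lipschitz, that $\la_k,c_k\in C^2_b$, and that $c_k\ge c_0>0$. A \emph{running payoff} is a bounded Lipschitz function $f$ which tends to $0$ as $|x|\to\infty$, uniformly in time. The game of interest is $\theta=0$. The number $\theta\in[-c_0/2,c_0/2]$ is a price advantage for player 1.

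A \emph{strategy} maps each control of the opponent to a control whose rate is bounded by a constant depending on the strategy. It must be nonanticipative: if two controls agree up to a stopping time, then so do the responses. The lower and upper values are
\[
\lV_\theta(t,x)=\sup_\alpha\inf_\zeta J^\theta(\alpha[\zeta],\zeta),\qquad
\uV_\theta(t,x)=\inf_\beta\sup_\xi J^\theta(\xi,\beta[\xi]).
\]
Thus each is what one player can guarantee against every control of the other, however fast. We say that the game \emph{has a value} if $\lV_0=\uV_0$.

Put $e_k=\la_k$ for $k\in I_1$ and $e_k=-\la_k$ for $k\in I_2$. Define
\[
G_k(x,p)=e_k(x)\cdot p-c_k(x),\qquad \Gamma_\ell(x,p)=\max_{k\in I_\ell}G_k(x,p),\quad \ell=1,2,
\]
and $\LC=\partial_t+b\cdot\nabla+\frac12{\rm tr}(\si\si^{\top}D^2)$. Impose for a moment the speed limits $\sum_i\dot\xi_i\le n$ and $\sum_j\dot\zeta_j\le m$. The Isaacs condition holds, so by \cite{FS,BL} this game has a value $V^{n,m}_\theta$, which is a continuous viscosity solution of
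\begin{equation}\label{pen}
\LC v+f+n\,(\Gamma_1(x,\nabla v)+\theta)^+-m\,(\Gamma_2(x,\nabla v)-\theta)^+=0,\qquad v(T,\cdot)=0.
\end{equation}
Since a player can stay inactive, $|V^{n,m}_\theta|\le\|f\|_\infty(T-t)$. The definitions give
\begin{equation}\label{between}
\lV_\theta\le\liminf_{n,m\to\infty}V^{n,m}_\theta\le\limsup_{n,m\to\infty}V^{n,m}_\theta\le\uV_\theta .
\end{equation}
To make $t=0$ an interior time we put $f(t,\cdot)=f(0,\cdot)$ for $-1\le t<0$.

We now describe instantaneous moves. A \emph{path} $\pi$ is a solution of $\dot x=\sum_ku_ke_k(x)$ on a bounded interval, with measurable $u_k\ge0$ and $\sum_k u_k\le1$. Its cost is $c(\pi)=\int\sum_ku_kc_k(x)$. An \emph{$\ell$-path} uses only indices in $I_\ell$. So a 1-path is a move of player 1, and a 2-path is a move of player 2 read backwards. A \emph{12-path} is a 1-path followed by a 2-path, and a \emph{21-path} is a 2-path followed by a 1-path. Either leg may be trivial.

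\begin{definition}\rm
The game is \emph{confluent} if for every 21-path there is a 12-path with the same initial and final points and no greater cost. It is \emph{irreversible} if there is $\phi\in C^2(\RB^d)$ with $\la_k\cdot\nabla\phi>0$ on $\RB^d$ for all $k\in I$.
\end{definition}

In words, suppose that from a common point player 1 can move to $y_1$ and player 2 to $y_2$. Confluence says that player 2 can move from $y_1$, and player 1 from $y_2$, to a common point, at no greater total cost.

\begin{theorem}[Existence of the value]\label{main}
Fix $b,\si$ and $T$. The following are equivalent.
\begin{enumerate}
\item[(i)] The game is confluent.
\item[(ii)] $\uV_{-\theta}\le\lV_\theta$ for every running payoff and every $\theta\in(0,c_0/2]$.
\end{enumerate}
If the game is irreversible, they are also equivalent to
\begin{enumerate}
\item[(iii)] The game has a value for every running payoff.
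\end{enumerate}
\end{theorem}

The proof occupies the rest of this section. We use two elementary facts. First, a path with $\sum u_k=1$ has duration at most $c(\pi)/c_0$, and dynamics and cost are linear in $u$. Hence a sequence of 1-paths, 2-paths or 12-paths with bounded costs and initial points has a subsequence converging to a path of the same kind, together with end points and costs.

Second, call $v$ \emph{$\ell$-stable} if $v(y)-v(x)\le c(\pi)$ for every $\ell$-path $\pi$ from $x$ to $y$. Following $e_k$ into $x$, we see that
\begin{equation}\label{touch}
v\text{ is $\ell$-stable and $v-\varphi$ has a local maximum at }x\ \Longrightarrow\ \Gamma_\ell(x,\nabla\varphi(x))\le0 .
\end{equation}

\begin{lemma}\label{far}
For every small $\eta>0$ there is an open ball $O_\eta$ with the following property. Let $\tau$ be a stopping time with $X(\tau)\notin O_\eta$ on $\{\tau<T\}$. If one player is inactive after $\tau$, then the expected gain of the other after $\tau$ is at most $C\eta$. In particular $V_\theta^{n,m}\to0$ as $|x|\to\infty$, uniformly in $t,n,m,\theta$.
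\end{lemma}
\dproof Choose $w\in C_c^\infty(\RB^d)$ with $w\geq 0$, $|f|\le w+\eta$ and $|\nabla w|+|D^2w|\le\eta$, and let $O_\eta$ contain its support. Apply It\^o's formula to $(T-s)w(X(s))$ on $[\tau,T]$. For small $\eta$ the terms containing the control are dominated by its cost.
\fproof

\subsection{A verification theorem}

The Isaacs equation of the game is the pair of inequalities
\begin{equation}\label{HJI}
\max\big\{\Gamma_2,\min\{-\LC v-f,-\Gamma_1\}\big\}\le0\le\min\big\{-\Gamma_1,\max\{-\LC v-f,\Gamma_2\}\big\},
\end{equation}
where $\Gamma_\ell=\Gamma_\ell(x,\nabla v)$. A \emph{subsolution} is an upper semicontinuous function $u$ which satisfies the first inequality in the viscosity sense. That is, at each interior local maximum of $u-\varphi$, with $\varphi$ smooth,
\[
\Gamma_2(x,\nabla\varphi)\le0,\qquad\text{and}\qquad \Gamma_1(x,\nabla\varphi)<0\ \Longrightarrow\ \LC\varphi+f\ge0 .
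\]
A \emph{supersolution} is defined in the same way from the second inequality. Exchanging the players and changing the signs of $f,\theta,v$ exchanges the two notions.

\begin{theorem}[Verification theorem]\label{verif}
Let $u$ be a bounded subsolution on $[-1,T]\times\RB^d$ with $u\le C(T-t)$. Then $u\le\lV_\theta$ on $[0,T]\times\RB^d$ for every $\theta>0$.
\end{theorem}
\dproof We may take the initial time less than $T$. Let $\gamma>0$ be small. The constants $C,C_0$ do not depend on $\gamma$.

\emph{Step 1: regularization.} For space-time points $z=(s,x)$ put
\[
\Psi(z)=\gamma\log(1+A|z|^2),\qquad W(z)=\max_{z'}\{u(z')-\Psi(z-z')\}.
\]
Take $A$ so large that every maximizer $z'=(s',x')$ satisfies $|z-z'|\le\gamma$. We consider only $z$ near the strip $0\le s\le T':=T-2\gamma$, so that $z'$ is an interior point. The function $W\geq u$ is bounded, Lipschitz and semiconvex. The purpose of the logarithm is that
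\begin{equation}\label{log}
|z|\,|\nabla\Psi(z)|\le2\gamma,\qquad |z|^2\,\|D^2\Psi(z)\|\le2\gamma .
\end{equation}
Let $D(z)$ be the set of vectors $p=-\nabla_x\Psi(z-z')$, where $z'$ is a maximizer. Such a $p$ is the gradient of a test function touching $u$ from above at $z'$. By \eqref{log},
\begin{equation}\label{grad}
|\Gamma_\ell(x,p)-\Gamma_\ell(x',p)|\le C_0\gamma,\qquad\text{and hence}\qquad\Gamma_2(x,p)\le C_0\gamma .
\end{equation}
The graph of $D$ is closed. So the \emph{action set}
\[
\KC=\{z:\ \Gamma_1(x,p)\ge-2C_0\gamma\text{ for some }p\in D(z)\}
\]
is closed. We take $\gamma$ so small that $4C_0\gamma\le\theta$.

\emph{Step 2: waiting.} Let $z\notin\KC$ be a point where $W$ is twice differentiable. Put $M=D^2W(z)$, $N=D^2\Psi(z-z')$ and $\mathcal Q(g,h)=Mg\cdot g+N(g-h)\cdot(g-h)$. Then $M+N\ge0$. For each linear map $R$ we have $u(z'+h)\le W(z+Rh)+\Psi(z-z'+Rh-h)$, with equality at $h=0$. Therefore
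\[
u(z'+h)\le u(z')+\nabla W(z)\cdot h+\tfrac12\mathcal Q(Rh,h)+o(|h|^2).
\]
Let $Rh$ be the minimizer of the strictly convex function $g\mapsto \mathcal Q(g,h)+\delta|g|^2$. Since $\Gamma_1(x',\nabla_xW(z))<0$, the inequality $\LC\varphi+f\ge0$ applies to this expansion. When $h$ is a column of $\si(x')$, we bound $\mathcal Q(Rh,h)$ by taking for $g$ the same column of $\si(x)$. Using \eqref{log} and letting $\delta\to0$, we obtain
\[
\LC W+f\ge-C\gamma\qquad\text{a.e. outside }\KC .
\]

Let $W_\delta$ be a mollification of $W$ at scale $\delta$. The distributional Hessian of $W$ dominates its a.e.\ Hessian, and $H=D_x^2W+2\gamma A\,{\rm Id}\ge0$ a.e. For a column $\si_l$ of $\si$,
\[
H\si_l(x)\cdot\si_l(x)\ge(1-\sqrt\delta)\,H\si_l(y)\cdot\si_l(y)-\delta^{-1/2}\|H\|\,|\si_l(x)-\si_l(y)|^2 .
\]
The mollification of $\|H\|$ is $O(1/\delta)$, because $W$ is Lipschitz. Hence $\LC W_\delta+f\ge-C\gamma-o(1)$ as $\delta\to0$, uniformly on compact sets disjoint from $\KC$. Also $\Gamma_2(x,\nabla W_\delta)\le2C_0\gamma$ for small $\delta$, by \eqref{grad}.

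Let $\Pi(s)$ be the payoff of player 1 accumulated up to time $s$, and put
\[
\Xi(s)=W(s,X(s))+\Pi(s)+C\gamma s .
\]
It\^o's formula for $W_\delta$ and localization show that $\Xi$ is a submartingale as long as player 1 is inactive and $(s,X(s))$ has not reached $\KC$. This holds for every control $\zeta$.

\emph{Step 3: pushing.} For $z\in\KC$ choose measurably a maximizer $z'$ and $i\in I_1$ such that $q=u(z')-\Psi(\cdot-z')$ satisfies $G_i(x,\nabla_xq(z))\ge-2C_0\gamma$. We have $q\le W$ and $q(z)=W(z)$. There are $\rho>0$ and $C_1$, independent of $z$, such that on the ball of radius $\rho$ around $z$,
\[
G_i(\cdot,\nabla_x q)\ge-3C_0\gamma,\qquad \Gamma_2(\cdot,\nabla_x q)\le2C_0\gamma,\qquad|\LC q+f|\le C_1 .
\]
Let player 1 increase $\xi_i$ at the rate $C_1/(C_0\gamma)$ until $(s,X(s))$ leaves this ball or $s=T'$. During this phase $q(s,X(s))+\Pi(s)$ is a submartingale, whatever player 2 does. So the expectation of $\Xi$ is at least as large at the end of the phase as at its start.

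\emph{Step 4: the strategy.} Player 1 waits until the state is in $\KC$, pushes as in Step 3, and repeats this until time $T'$. Afterwards he is inactive. His rate is bounded and $X$ is continuous, so there are almost surely finitely many phases. Since $|\Xi|$ is dominated by an integrable variable, $E[\Xi(T')]\ge\Xi(t)$. Finally $W(T',\cdot)\le C\gamma$, and he loses at most $C\gamma$ after $T'$. Thus $J^\theta\ge u(t,x)-C\gamma$ for every $\zeta$.
\fproof

\begin{remark}\rm
The guarantee persists if player 2 may also make finitely many instantaneous moves. By \eqref{grad} such a move does not decrease $\Xi$, and player 1 simply begins a new phase after it.
\end{remark}

\subsection{Confluence is sufficient}

We write $\limsup^*$ and $\liminf_*$ for the half-relaxed limits of \cite[Section 6]{CIL}.

\begin{theorem}[Sufficient condition]\label{suff}
If the game is confluent, then $\uV_{-\theta}\le\lV_\theta$ for every running payoff and every $\theta\in(0,c_0/2]$.
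\end{theorem}
\dproof Put $\ep=\theta/2$ and $u=\limsup^*_{n,m\to\infty}V^{n,m}_{-\ep}$. This function vanishes at infinity, and $|u|\le C(T-t)$.

By \eqref{pen}, $\liminf_{*\,n\to\infty}V^{n^2,n}_{-\ep}$ is a supersolution for the prices $c_i+\ep$, $c_j-\ep$. Apply Theorem \ref{verif} to these prices, with the players exchanged. It gives $\uV_{-\theta}\le u$. It therefore suffices to find a subsolution $U\ge u$ to which Theorem \ref{verif} applies.

From \eqref{pen} we also get, at every local maximum of $u-\varphi$,
\begin{equation}\label{key}
\Gamma_1(x,\nabla\varphi)<\ep\quad\Longrightarrow\quad\LC\varphi+f\ge0\ \text{ and }\ \Gamma_2(x,\nabla\varphi)\le-\ep .
\end{equation}
The conclusion about $\Gamma_2$ also holds when $t$ is fixed and $u(t,\cdot)-\psi$ has a maximum at $y$. To see this, use $\varphi(s,x)=\psi(x)+|x-y|^4+(s-t)^2/\delta$ and let $\delta\to0$.

Define
\[
U(t,x)=\max\{u(t,y)-c(\pi):\ \pi\text{ is a 1-path from }x\text{ to }y\}.
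\]
Then $U\ge u$ is upper semicontinuous, $|U|\le C(T-t)$, and $U(t,\cdot)$ is the smallest 1-stable majorant of $u(t,\cdot)$.

\emph{Step 1: $U(t,\cdot)$ is 2-stable.} Fix $t$ and a bounded smooth function $\chi\ge U(t,\cdot)$. Put
\[
w(y)=\inf\{\chi(x)+c(\pi):\ \pi\text{ is a 12-path from }x\text{ to }y\}\ \le\ \chi(y).
\]
Clearly $w$ is 2-stable. By confluence, a 12-path followed by a 1-path can be replaced by a 12-path at no greater cost. So $w$ is also 1-stable. We claim that $u(t,\cdot)\le w$.

Suppose not. Then the supremum of $u(t,y)-\chi(x)-c(\pi)$ over all 12-paths $\pi$ from $x$ to $y$ is positive. Along a maximizing sequence the costs, and so the distances $|x-y|$, are bounded. As $\chi\ge u(t,\cdot)$ and $u$ vanishes at infinity, $x$ and $y$ are bounded too. Hence the supremum is attained, by a path $\pi$ from $x$ to $y$, which we parametrize so that $\sum u_k=1$.

For any $y'$, consider the path with the same control functions as $\pi$ which ends at $y'$. Let $\psi(y')$ be its cost plus the value of $\chi$ at its initial point. Then $\psi\in C^2$, $\psi\ge w$, $\psi(y)=w(y)$, and $u(t,\cdot)-\psi$ has a maximum at $y$. By \eqref{touch}, $\Gamma_1(y,\nabla\psi)\le0$. By \eqref{key}, $\Gamma_2(y,\nabla\psi)\le-\ep$.

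Assume that the second leg of $\pi$ is not trivial. Run the controls of its last $\delta$ units of time starting from $y$. This gives a short 2-path $\pi_\delta$ from $y$ to a point $y_\delta$. The path which defines $\psi(y_\delta)$ is a 12-path ending at $y$, followed by $\pi_\delta$. Therefore
\[
\psi(y_\delta)\ge w(y)+c(\pi_\delta)=\psi(y)+c(\pi_\delta).
\]
For small $\delta$ this contradicts $\Gamma_2(y,\nabla\psi)\le-\ep$. So $\pi$ is a 1-path. But then $u(t,y)-c(\pi)\le U(t,x)\le\chi(x)$, which is again a contradiction. This proves the claim.

Since $w$ is 1-stable, it follows that $U(t,\cdot)\le w\le\chi$. Letting $\chi$ decrease to $U(t,\cdot)$, we find that $U(t,\cdot)$ is a pointwise limit of 2-stable functions. So it is 2-stable.

\emph{Step 2: $U$ is a subsolution.} Let $U-\varphi$ have a local maximum at $(t,x)$. Step 1 and \eqref{touch} give $\Gamma_2(x,\nabla\varphi)\le0$. Suppose that $\Gamma_1(x,\nabla\varphi)<0$. Along an optimal path for $U(t,x)$, the function $U(t,\cdot)$ increases at least by the cost incurred. Near $x$ so does $\varphi(t,\cdot)$, which is impossible unless the path is trivial. Hence $U(t,x)=u(t,x)$, and $u-\varphi$ has a local maximum at $(t,x)$. Now \eqref{key} gives $\LC\varphi+f\ge0$.
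\fproof

\subsection{Confluence is necessary}

\begin{theorem}[Necessary condition]\label{nec}
Suppose that the game is not confluent. Then there are $f\in C_c^\infty$, $x_0\in\RB^d$ and $\theta_0>0$ such that $\uV_{-\theta}(0,x_0)>\lV_\theta(0,x_0)$ for all $\theta\in[0,\theta_0]$.
\end{theorem}
\dproof There are a move of player 1 from $x_0$ to $y_1$ with cost $\kappa_1$, and a move of player 2 from $x_0$ to $y_2$ with cost $\kappa_2$, such that no 12-path from $y_2$ to $y_1$ costs $\kappa_1+\kappa_2$ or less. By compactness there are $R>\kappa_1+\kappa_2$ and $A>0$ such that every 12-path $\pi$ from $x'$ to $y'$ satisfies
\begin{equation}\label{sep}
A|x'-y_2|+c(\pi)+A|y'-y_1|\ge R .
\end{equation}
Define
\begin{align*}
\chi(z)&=R\wedge\inf\{A|x'-y_2|+c(\pi):\ \pi\text{ is a 1-path from }x'\text{ to }z\},\\
\psi(z)&=\big(R-\inf\{c(\pi)+A|y'-y_1|:\ \pi\text{ is a 2-path from }z\text{ to }y'\}\big)^+ .
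\end{align*}
Both functions are Lipschitz, since only paths of bounded duration matter. The function $\chi$ is 1-stable, and $\psi$ is 2-stable with compact support. We have $\chi(y_2)=0$ and $\psi(y_1)=R$, and \eqref{sep} gives $\psi\le\chi$.

Mollify both functions and multiply them by a constant slightly less than one. Keeping the names, we obtain smooth functions $\psi\le\chi$ with bounded derivatives, and $\theta_0>0$, such that
\[
\psi(y_1)-\chi(y_2)>\kappa_1+\kappa_2,\qquad
\Gamma_1(x,a\nabla\chi)\le-\theta_0,\quad\Gamma_2(x,a\nabla\psi)\le-\theta_0\quad(0\le a\le1).
\]
Let $\rho\ge0$ be smooth, with support in $(0,\tau)$ and integral one. Put $f(t,x)=\rho(t)\psi(x)$ and $a(t)=\int_t^T\rho$.

In the game with speed limits $(n,m)$, let player 1 carry out his move at full speed and then stop. This takes time $O(1/n)$, during which player 2 acts by $O(m/n)$. After that, apply It\^o's formula to $a(t)\psi(X(t))$. For $|\theta|\le\theta_0$ we get
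\begin{equation}\label{fast1}
V^{n,m}_\theta(0,x_0)\ge\psi(y_1)-\kappa_1-C(\tau+|\theta|)-o(1)\qquad(n\to\infty,\ m/n\to0).
\end{equation}
In the same way, using $f\le\rho\chi$,
\begin{equation}\label{fast2}
V^{n,m}_\theta(0,x_0)\le\chi(y_2)+\kappa_2+C(\tau+|\theta|)+o(1)\qquad(m\to\infty,\ n/m\to0).
\end{equation}
The constant $C$ does not depend on $\tau$. Take $\tau$ small, decrease $\theta_0$, and use \eqref{between}.
\fproof

\subsection{Irreversible controls and the Isaacs equation}

\noindent Proof of Theorem \ref{main}.\quad Theorems \ref{suff} and \ref{nec} show that (i) and (ii) are equivalent, and that (iii) implies (i). To deduce (iii) from (ii) in the irreversible case, it suffices by symmetry to show that $\limsup_{\theta\downarrow0}\lV_\theta\le\lV_0$.

Take a strategy $\alpha$ and a control $\zeta$, and let $\tau\le T$ be the exit time of the resulting state from $O_\eta$. Let $\alpha'$ be the strategy which follows $\alpha$ until this exit time and then stops. Let $\zeta'$ be $\zeta$ stopped at $\tau$. The plays $(\alpha[\zeta'],\zeta')$ and $(\alpha'[\zeta],\zeta)$ agree up to $\tau$. By It\^o's formula for $\phi$, the expected total action of both players up to $\tau$ is at most a constant $C_\eta$. Lemma \ref{far} now gives
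\[
J^\theta(\alpha[\zeta'],\zeta')\le J^0(\alpha'[\zeta],\zeta)+C_\eta\theta+C\eta .
\]
Hence $\lV_\theta\le\lV_0+C_\eta\theta+C\eta$. Let $\theta\to0$ and then $\eta\to0$.
\fproof

\begin{remark}\rm
Irreversibility cannot simply be dropped in (iii). Let $d=1$, $b=\si=0$, $\la_1=1$, $\la_2=-1$ and $c_1=c_2=1$. This game is confluent and $\Gamma_1=\Gamma_2$. So $V_0^{n,n}=\int_t^Tf\,ds$, while $V_0^{2n,n}=V_0^{n,0}$. The two limits differ if $\int_t^Tf\,ds$ has slope greater than one somewhere.
\end{remark}

\begin{theorem}[The Isaacs equation]\label{isaacs}
Suppose that the game is irreversible, and let $0<r<\infty$. As $n,m\to\infty$ with $n/m\to r$, the values $V_0^{n,m}$ converge uniformly on $[0,T]\times\RB^d$ to a continuous function $V^{(r)}$.
\begin{enumerate}
\item[(i)] If the game is confluent, then $V^{(r)}$ is its value, for every $r$. It is the only continuous function, vanishing at time $T$ and at infinity, which is both a subsolution and a supersolution of \eqref{HJI}.
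\item[(ii)] Otherwise there is a running payoff for which $V^{(r)}$ depends on $r$.
\end{enumerate}
\end{theorem}
\dproof Let $u$ and $v$ be the upper and lower half-relaxed limits. They vanish at time $T$ and at infinity. By \eqref{pen}, their test functions satisfy
\begin{equation}\label{ratio}
\begin{array}{lll}
\text{from above, for }u:& \Gamma_2^+\le r\Gamma_1^+,\quad&\Gamma_1<0\Rightarrow\LC\varphi+f\ge0,\\[2pt]
\text{from below, for }v:& r\Gamma_1^+\le\Gamma_2^+,&\Gamma_2<0\Rightarrow\LC\varphi+f\le0.
\end{array}
\end{equation}
We show that \eqref{ratio} implies $u\le v$, on any time interval $(t_0,T]$. Replacing $\phi$ by $\arctan\phi$, we may assume that $\phi$ is bounded. If $\sup(u-v)>0$, then for small $\eta$ and $\ep$ the function
\[
u(t,x)-v(s,y)+\ep\phi(x)-\frac{\eta}{t-t_0}-\frac A2\big(|x-y|^2+|t-s|^2\big)
\]
attains its maximum, for large $A$, at an interior point in a compact set which does not depend on $\ep$ or $A$. The theorem on sums \cite[Theorem 3.2]{CIL} gives second order jets of $u$ and $v$ with gradients $p=q-\ep\nabla\phi(x)$ and $q=A(x-y)$. Moreover $|x-y|(1+|q|)\to0$ as $A\to\infty$. By irreversibility, for large $A$,
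\begin{equation}\label{strict}
\Gamma_1(x,p)<\Gamma_1(y,q),\qquad\Gamma_2(y,q)<\Gamma_2(x,p).
\end{equation}
Together with \eqref{ratio} this gives
\[
r\Gamma_1(y,q)^+\le\Gamma_2(y,q)^+\le\Gamma_2(x,p)^+\le r\Gamma_1(x,p)^+\le r\Gamma_1(y,q)^+ .
\]
So all four terms are equal, and by \eqref{strict} they vanish. Then $\Gamma_1(x,p)<0$ and $\Gamma_2(y,q)<0$, and both second order inequalities in \eqref{ratio} apply. Subtracting them as usual and letting $A\to\infty$, we get $\eta/(T-t_0)^2\le C\ep$. This is false for small $\ep$.

Thus $u=v$, which proves convergence. In case (i), $V^{(r)}$ is the value by \eqref{between}. The value therefore satisfies \eqref{ratio} for all $r$, and letting $r\to0$ and $r\to\infty$ gives \eqref{HJI}. Conversely \eqref{HJI} implies \eqref{ratio}, so the comparison just proved gives uniqueness. Part (ii) follows from \eqref{fast1} and \eqref{fast2}.
\fproof

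\section{The bracket conditions}

Confluence concerns moves of any size. We now reduce it to a pointwise condition. With $[\la_i,\la_j]=D\la_j\,\la_i-D\la_i\,\la_j$, put
\[
P_{ij}(x,p)=[\la_i,\la_j]\cdot p+\la_i\cdot\nabla c_j+\la_j\cdot\nabla c_i,\qquad i\in I_1,\ j\in I_2 .
\]
Suppose that both players act by a small amount $s$, in the directions $i$ and $j$, and that the continuation payoff has gradient $p$. To leading order, each of them gains $s^2P_{ij}$ by going first rather than second. In terms of the Poisson brackets $\{k,l\}=e_k\cdot\nabla_xG_l-e_l\cdot\nabla_xG_k$ we have $P_{ij}=-\{i,j\}$.

We make the following assumption, which allows two-sided controls.
\begin{itemize}
\item[(A)] After deleting one member of each pair of opposite fields $\la_k\equiv-\la_l$ belonging to the same player, the vectors $\la_k(x)$, $k\in I$, are linearly independent at every $x$.
\end{itemize}
For an opposite pair $G_k+G_l\le-2c_0$, so at most one of $G_k,G_l$ exceeds $-c_0$.

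\begin{theorem}[Bracket criterion]\label{bracket}
Assume {\rm (A)}. The game is confluent if and only if, for all $i\in I_1$ and $j\in I_2$,
\begin{equation}\label{S}
P_{ij}(x,p)\le0\quad\text{whenever}\quad G_i(x,p)=G_j(x,p)=0\ \text{ and }\ \max_{k\in I}G_k(x,p)\le0 .
\end{equation}
\end{theorem}
\dproof \emph{Sufficiency.} We first make \eqref{S} quantitative. Let $x$ lie in a given compact set, let $|\Gamma_1|,|\Gamma_2|\le\rho\le c_0/2$ at $(x,p)$, and let $i,j$ attain these maxima. From each opposite pair retain the index with the larger $G_k$. By (A) there is $p'$ with $|p'-p|\le C\rho$ and $G_k(x,p')=G_k(x,p)-\Gamma_\ell(x,p)$ for all retained $k\in I_\ell$, $\ell=1,2$. Then \eqref{S} applies at $(x,p')$, and so
\begin{equation}\label{Sq}
P_{ij}(x,p)\le C_2\,\rho .
\end{equation}

Take a 21-path from $y_2$ to $y_1$ with cost $\kappa$, and fix $S>2\kappa/c_0$. Let $C_2$ correspond to a ball containing all paths of duration $S$ from $y_2$. Fix $\Lambda>2C_2$ and put $\ep_s=\ep e^{-\Lambda s}$, with $0<\ep\le c_0/4$. Among \emph{all} paths on $[0,S]$ starting at $y_2$, minimize
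\[
c(\pi)-\int_0^S\ep_s\,a_1(s)ds+\ep^{-1}|x(S)-y_1|^2,\qquad\text{where }a_\ell=\sum_{k\in I_\ell}u_k .
\]
A minimizer exists, and the minimum is at most $\kappa$. Hence $a_1+a_2<1$ on a set of positive measure. We shall show that the minimizer is a 12-path. Letting $\ep\to0$ then proves confluence.

The end point is free, so Pontryagin's principle holds in normal form. There is $p(s)$ with $\dot p=-\sum_ku_k\nabla_xG_k$, such that $u(s)$ maximizes $\sum_ku_kG_k+\ep_sa_1$. Along this extremal $\dot G_l=\sum_ku_k\{k,l\}$. Put
\[
H_1=\Gamma_1+\ep_s,\qquad H_2=\Gamma_2,\qquad H=\max(0,H_1,H_2).
\]
For a.e.\ $s$ we can write $u=a_1\mu+a_2\nu$, where $\mu$ and $\nu$ are probability vectors carried by the maximizing indices in $I_1$ and $I_2$. For a.e.\ $s$ we also have $\dot\Gamma_\ell=\dot G_l$ for each maximizing $l\in I_\ell$. Average over $l$ and use the antisymmetry of the bracket. With $P=\sum\mu_i\nu_jP_{ij}$ this gives
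\[
\dot H_1=a_2P-\Lambda\ep_s,\qquad\dot H_2=-a_1P,\qquad\dot H=a_1\dot H_1+a_2\dot H_2=-a_1\Lambda\ep_s .
\]
Thus $H\geq0$ is nonincreasing, and it vanishes at a.e.\ time with $a_1+a_2<1$. So $H(S)=0$ and $0\le H\le\ep_s$.

The switching function $\Delta=H_2-H_1$ satisfies $\dot\Delta=\Lambda\ep_s-(a_1+a_2)P$. If $a_1+a_2>0$ and $|\Delta|\le\ep_s$, then $\max(H_1,H_2)=H$, and so $|\Gamma_1|,|\Gamma_2|\le2\ep_s$. By \eqref{Sq}, $P\le2C_2\ep_s$. Hence $\dot\Delta>0$ a.e.\ on $\{|\Delta|\le\ep_s\}$. It follows that $\Delta$ has at most one zero, which it crosses upwards. Since $a_2=0$ when $\Delta<0$ and $a_1=0$ when $\Delta>0$, the minimizer is a 12-path.

\emph{Necessity.} Suppose that \eqref{S} fails at $(x_0,p_0)$. By (A) we may perturb $p_0$ so that $G_k(x_0,p_0)<0$ for all $k\ne i,j$. For a path from $x_0$ to $y$,
\[
c(\pi)=p_0\cdot(y-x_0)-\Sigma(\pi),\qquad \Sigma(\pi):=\int\sum_ku_kG_k(x,p_0).
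\]
Let $\pi_{ji}$ start at $x_0$ and follow first $e_j$ and then $e_i$, each for a short time $s$. Let $\pi_{ij}$ use the opposite order. Taylor's formula gives $\Sigma(\pi_{ji})=O(s^2)$ and
\begin{equation}\label{loop}
\Sigma(\pi_{ij})-\Sigma(\pi_{ji})=-s^2P_{ij}(x_0,p_0)+O(s^3).
\end{equation}
If the game were confluent, there would be a 12-path $\pi$ with the end points of $\pi_{ji}$ and with $\Sigma(\pi)\ge\Sigma(\pi_{ji})$. Its duration is $O(s)$. Along it $G_i,G_j=O(s)$, while the other $G_k$ stay below a negative constant. So it spends time $O(s^2)$ on the other indices. As $e_i,e_j$ are independent, it spends time $s+O(s^2)$ on each of $i$ and $j$. It therefore stays within $O(s^2)$ of $\pi_{ij}$, and $\Sigma(\pi)\le\Sigma(\pi_{ij})+O(s^3)$. For small $s$ this contradicts \eqref{loop}.
\fproof

\begin{corollary}\label{scalar}
Suppose that each player has one direction, that $\la_1,\la_2$ are everywhere linearly independent, and that the game is irreversible. It has a value for every running payoff if and only if there are functions $\alpha_1,\alpha_2$ with
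\[
[\la_1,\la_2]=\alpha_1\la_1+\alpha_2\la_2\qquad\text{and}\qquad\alpha_1c_1-\alpha_2c_2+\la_1\cdot\nabla c_2+\la_2\cdot\nabla c_1\le0 .
\]
\end{corollary}
\dproof Condition \eqref{S} says that the affine function $P_{12}(x,\cdot)$ is nonpositive on the affine subspace $\{\la_1\cdot p=c_1,\ \la_2\cdot p=-c_2\}$. It must then be constant there.
\fproof

\section{General singular mean-field games}

\subsection{Statement of the problem}

We now consider the game of \cite[Section 5]{HOS}, with finite fuel and without regular controls, and we let the prices depend on the mean field. From here on $i$ denotes a player and $j$ the other player.

Let $\GB^1,\GB^2$ be subfiltrations of a filtration $\mathbb F$ carrying a Brownian motion $B$. A control of player $i$ is a continuous, nondecreasing, $\GB^i$-adapted real process with $\xi_i(0)=0$ and $\xi_i(T)\le1$. Put $\xi=(\xi_1,\xi_2)$. The state starts from an $\mathcal F_0$-measurable variable $X(0)\in\RB^d$ and satisfies
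\[
dX=b(t,X,Y,\xi,\omega)dt+\si(t,X,Y,\xi,\omega)dB+\la_1(X)d\xi_1+\la_2(X)d\xi_2,\qquad Y(t)=E[\varphi(X(t))].
\]
Player $i$ maximizes
\begin{gather*}
J_i(\xi)=S_i(\xi)+E\Big[\int_0^Tf_i(t,X,Y,\xi,\omega)dt+g_i(\xi(T),\omega)\Big],\\
S_i(\xi)=\sum_{k=1}^2E\int_0^Th_{ik}(X,Y)d\xi_k .
\end{gather*}
We assume that $\la_k$, $h_{ik}$ and the vector function $\varphi$ are $C_b^3$. The functions $b,\si,f_i$ are progressively measurable and $g_i$ is $\mathcal F_T$-measurable. All four are bounded and uniformly Lipschitz in $(x,y,\xi)$. Finally $h_{ii}\le0$ and $g_i$ is nonincreasing in $\xi_i$, so that nobody gains by acting at the last instant.

A \emph{strategy with delay} for player $i$ is a map $\xi_j\mapsto\xi_i$ with the following property. There is a partition $(t_k)$ of $[0,T]$ such that $\xi_i|_{[0,t_{k+1}]}$ is determined by $\xi_j|_{[0,t_k]}$ for every $k$. As in \cite{CP}, these restrictions are regarded as processes, up to null sets. Thus a player sees what the rival has done throughout the population, but his own treatment of an individual $\omega$ must be $\GB^i$-adapted. Two such strategies have a unique outcome. They form an \emph{$\ep$-Nash equilibrium} if neither player can gain more than $\ep$ by changing strategy.

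Put $\Lambda_k=D\varphi\,\la_k$. For $y$ in the convex hull of $\varphi(\RB^d)$ define
\begin{align*}
P_i(x,y)&=\la_i(x)\cdot\nabla_xh_{ij}(x,y)-\la_j(x)\cdot\nabla_xh_{ii}(x,y),\\
Q_i(x_1,x_2,y)&=\nabla_yh_{ij}(x_j,y)\cdot\Lambda_i(x_i)-\nabla_yh_{ii}(x_i,y)\cdot\Lambda_j(x_j).
\end{align*}
Both measure the advantage for player $i$ of going first. In $P_i$ the two players act on the same individual. In $Q_i$ they act on individuals in the states $x_1$ and $x_2$, and meet only through the mean field. We call player $i$ \emph{patient} if $P_i\le0$ and $Q_i\le0$ everywhere.

\subsection{A sufficient condition for the non-zero-sum case}

\begin{theorem}[Existence of $\ep$-Nash equilibria]\label{mfs}
Suppose that $[\la_1,\la_2]=0$ and that at least one player is patient. Then the game has an $\ep$-Nash equilibrium in strategies with delay, for every $\ep>0$.
\end{theorem}

We first estimate what a player loses by postponing his control.

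\begin{lemma}\label{post}
Suppose that $[\la_1,\la_2]=0$ and $0<\delta\le1$. Let $\xi_i,\tilde\xi_i,\xi_j$ be controls with $\xi_i((t-\delta)^+)\le\tilde\xi_i(t)\le\xi_i(t)$ for all $t$, and put $\eta=\xi_i-\tilde\xi_i$. Then
\[
J_i(\xi_i,\xi_j)-J_i(\tilde\xi_i,\xi_j)\le C(\delta^{1/4}+A+A'),
\]
where
\[
A=E\int_0^T\eta\,d\xi_j+\int_0^TE[\eta]\,dE[\xi_j],\qquad A'=\sup_tE[\eta(t)].
\]
The term $A$ can be omitted if player $i$ is patient. The term $A'$ can be omitted if $\tilde\xi_i=\xi_i\circ\vartheta$ for a deterministic, continuous, nondecreasing $\vartheta$ with $0\le\vartheta(t)\le t$.
\end{lemma}
\dproof We use the flow transformation of \cite{Su}. Let $\Phi(a,z)=e^{a_1\la_1}e^{a_2\la_2}z$ and $Z=\Phi(-\xi,X)$. Since the flows commute, $Z$ satisfies an It\^o equation without $d\xi$ terms. Its coefficients are bounded, and Lipschitz in $(Z,Y,\xi)$. As $\eta\le1$ and $\int_0^T\eta\,dt\le\delta$, Gronwall's lemma gives $E\sup|Z-\tilde Z|^2\le C\delta$. So the $f_i$ terms differ by at most $C\sqrt\delta$. The $g_i$ term does not decrease when $\xi_i$ is replaced by $\tilde\xi_i$.

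Let $Z^*$ be a mollification of $Z$ in time at scale $\delta^{3/4}$. Then $E\sup|Z-Z^*|\le C\delta^{1/4}$ and $E\sup|\dot Z^*|\le C\delta^{-3/4}$. With an error $C\delta^{1/4}$ we may therefore evaluate $S_i$, for both controls, along
\[
x(t)=\Phi(\xi(t),Z^*(t)),\qquad y(t)=E[\varphi(x(t))].
\]
Only Stieltjes integrals remain, so adaptedness plays no further role. By uniform approximation we may assume that the controls and $\vartheta$ are smooth in time, with bounded derivatives.

Join $\xi_i$ to $\tilde\xi_i$ by $\xi_i^r(t)=\xi_i((1-r)t+r\vartheta(t))$ in the case of a time change, and by $\xi_i^r=\xi_i-r\eta$ otherwise. Put $v=-\partial_r\xi_i^r$. Then $v\ge0$, $v(0)=0$, $\int_0^1v\,dr=\eta$ and $\partial_rx=-v\la_i(x)$. Let primes denote an independent copy. Differentiate $S_i$ and integrate the term $h_{ii}\dot v$ by parts. This gives
\begin{align*}
\frac{d}{dr}S_i={}&-E[h_{ii}\,v](T)-E\int_0^T\big(P_i\,v\,\dot\xi_j+Q_i\,v\,\dot\xi_j'\big)dt\\
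&+E\int_0^T\nabla_yh_{ii}(x,y)\cdot\Lambda_i(x')\,\big(v\,(\dot\xi_i^r)'-v'\,\dot\xi_i^r\big)dt
+O\Big(E\int_0^Tv\,(|\dot Z^*|+E|\dot Z^*|)dt\Big),
\end{align*}
where $Q_i$ is evaluated at $x_i=x$, $x_j=x'$. Now integrate over $r\in[0,1]$. The first term is nonnegative. The second is nonnegative for a patient player, and at least $-CA$ in any case. The third vanishes for a time change, because $v$ and $\dot\xi_i^r$ are then deterministic multiples of the same process. Otherwise it is at least $-CA'$. The last term is $O(\delta^{1/4})$.
\fproof

\noindent Proof of Theorem \ref{mfs}.\quad Let player 2 be patient. Divide $[0,T]$ into slots $[t_k,t_{k+1}]$ of small length $\delta$, owned alternately by the two players. Put $\mu=\delta^{1/3}$ and $\nu=\delta^{2/3}$. Call a control \emph{tame} if it is constant on the rival's slots and, in the case of player 2, increases by at most $\mu$ on each of his own slots.

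In the \emph{alternating game} both players use tame controls, and the owner of each slot chooses his control on it knowing all earlier choices. This game has finitely many stages, perfect information and bounded payoffs. Backward induction, with nearly optimal choices at each stage, gives a $\delta$-Nash equilibrium $(\alpha,\beta)$. Let $\hat\xi$ be its outcome.

Next we associate with each control $\xi_i$ a tame control $\mathcal T_i\xi_i$. Let $t_m$ be the last grid point up to which $\xi_i=\hat\xi_i$ almost surely. Define $\vartheta(t)=t$ for $t\le t_m$. After $t_m$, let $\vartheta$ be constant on the rival's slots. On a slot $[t_k,t_{k+1}]$ of player $i$, let it run linearly from $\vartheta(t_k)$ to the largest $s\le t_{k+1}$ with
\[
E[\xi_i(s)]\le E[\xi_i(\vartheta(t_k))]+\nu_i,\qquad\text{where }\nu_1=1,\ \nu_2=\nu .
\]

For player 1 put $\mathcal T_1\xi_1=\xi_1\circ\vartheta$. The lag $t-\vartheta(t)$ is at most $2\delta$. If $\xi_2$ is tame, it increases by at most $2\mu$ on any interval of length $2\delta$. By Fubini's theorem $A\le4\mu$ in Lemma \ref{post}.

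For player 2 put $\xi_2^*=\xi_2\circ\vartheta$. Among any $\lfloor1/\nu\rfloor+1$ consecutive slots of his, at least one ends with $\vartheta(t_{k+1})=t_{k+1}$. So the lag is at most $C\delta/\nu$. Let $\tilde\xi_2=\mathcal T_2\xi_2$ equal $\xi_2^*$ up to $t_m$. After $t_m$ let it be constant on the rival's slots, and on his own slots put
\[
\tilde\xi_2(t)=\min\{\xi_2^*(t),\ \tilde\xi_2(t_k)+\mu(t-t_k)/\delta\}.
\]
In the same way, $\tilde\xi_2$ lags behind $\xi_2^*$ by at most $C\delta/\mu$. After $t_m$ the mean of $\xi_2^*$ increases by at most $\nu$ per slot. Hence $E[\xi_2^*(t)-\tilde\xi_2(t)]\le C\nu/\mu$.

Apply Lemma \ref{post} once for player 1 and twice for player 2. As $\delta\to0$ we obtain, uniformly over all $\xi_i$ and all tame $\xi_j$,
\begin{equation}\label{tame}
J_i(\xi_i,\xi_j)\le J_i(\mathcal T_i\xi_i,\xi_j)+o(1).
\end{equation}
Moreover $\mathcal T_i\hat\xi_i=\hat\xi_i$, and $(\mathcal T_i\xi_i)|_{[0,t_k]}$ is determined by $\xi_i|_{[0,t_k]}$. So $\alpha\circ\mathcal T_2$ and $\beta\circ\mathcal T_1$ are strategies with delay, and their outcome is $\hat\xi$. For any control $\xi_1$, \eqref{tame} gives
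\[
J_1(\xi_1,\beta[\mathcal T_1\xi_1])\le J_1(\mathcal T_1\xi_1,\beta[\mathcal T_1\xi_1])+o(1)\le J_1(\hat\xi)+o(1).
\]
The same argument applies to player 2.
\fproof

\subsection{A necessary condition for the non-zero-sum case}

\begin{theorem}[Non-existence]\label{mfn}
Let $\GC_0^1\cap\GC_0^2$ be atomless. Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] $[\la_1,\la_2]$ does not vanish identically.
\item[(ii)] $P_1>0$ and $P_2>0$ at some common point $(x,y)$.
\item[(iii)] $Q_1>0$ and $Q_2>0$ at some common point $(x_1,x_2,y)$.
\end{enumerate}
Then, for any $b$ and $\si$, there are $X(0)$, $f_i$, $g_i$ and $\ep>0$ such that the game has no $\ep$-Nash equilibrium in strategies with delay. If $h_{2k}=-h_{1k}$ for $k=1,2$, the game can be chosen zero-sum.
\end{theorem}
Constant maps are strategies with delay. So the theorem also excludes open-loop $\ep$-equilibria in continuous controls.

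\medskip
\dproof We give player $i$ a target $a_i=s1_{E_i}$, where $0<s<1$ and $E_i\in\GC_0^1\cap\GC_0^2$, and a short deadline $\tau$. His failure to meet the target is measured by
\[
N_i=E\Big[\frac1\tau\int_0^\tau(a_i-\xi_i(t))^+dt+(\xi_i(T)-a_i)^+\Big].
\]
Positive multiples of $-N_i$ and $N_j$ are admissible terms in $J_i$.

Fix any strategy of player $j$. On the first interval of its partition, his control is a fixed continuous process. Player $i$ can therefore \emph{go first}: he uses $\xi_i(t)=a_i\min(t/t_0,1)$, and then $N_i\to0$ and $E[\xi_j(t_0)]\to0$ as $t_0\to0$.

\emph{Case (i).} Take $E_1=E_2=\Omega$. Choose $X(0)=x$ and $s$ such that $x_{12}=e^{s\la_2}e^{s\la_1}x$ differs from $x_{21}=e^{s\la_1}e^{s\la_2}x$. Choose $\psi\in C_b^1$ with $\psi(x_{12})=1$ and $\psi(x_{21})=-1$. Put
\[
L=\frac1\tau E\int_0^\tau\psi(X)dt-KN_1+KN_2,\qquad J_1=S_1+ML,\qquad J_2=S_2-ML .
\]
If player 1 goes first, only $\la_2$ acts after $t_0$. For $t_0\le t\le\tau$, the process $e^{-\xi_2(t)\la_2}X(t)$ is then within $C\sqrt\tau+o(1)$ of $e^{s\la_1}x$ in $L^1$. Hence $L\ge1-C\sqrt\tau+(K-C)N_2-o(1)$. For large $K$ and small $\tau$, player 1 thus secures $M/2-C$, and by symmetry so does player 2. But $J_1+J_2=S_1+S_2\le C$. For large $M$ there is no $1$-Nash equilibrium.

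\emph{Cases (ii) and (iii).} We may assume that the fields commute. Let $E_1,E_2$ have a small probability $w$. In case (ii) take $E_1=E_2$ and $x_1=x_2=x$. In case (iii) take them disjoint. Choose $X(0)$ equal to $x_k$ on $E_k$, with $Y(0)=y+O(w)$.

Given controls $\xi$, let $\bar\xi_k$ follow $\xi_k\wedge a_k$ on $[0,\tau]$ and then rise linearly to $a_k$. Let $\bar S_i$ be the value of $S_i$ for $\bar\xi$ along the frozen state $\Phi(\bar\xi(t),X(0))$. The expected mass removed from or added to $d\xi_k$ is at most $2N_k$, and $E\sup_{t\le\tau}|Z(t)-X(0)|\le C\sqrt\tau$. Therefore
\[
|S_i-\bar S_i|\le C(\sqrt\tau+N_1+N_2).
\]
Expand $h_{ik}$ to first order. The integrals $\int\bar\xi_k\,d\bar\xi_k$ and $\int\bar\xi_1d\bar\xi_2+\int\bar\xi_2d\bar\xi_1$ do not depend on $\xi$, and neither do their analogues for the means. Hence
\[
\bar S_i=C_i+P_i\,E\int\bar\xi_i\,d\bar\xi_j+Q_i\int E[\bar\xi_i]\,dE[\bar\xi_j]+O(s^3),
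\]
where $C_i$ does not depend on $\xi$, and $P_i,Q_i$ are evaluated at $x_1,x_2,Y(0)$.

In case (ii) let $R_i=P_i$, let $O_i$ be the first integral, and put $\Sigma=ws^2$. The second integral is $O(w\Sigma)$. In case (iii) the first integral vanishes. There let $R_i=Q_i$, let $O_i$ be the second integral, and put $\Sigma=w^2s^2$. In both cases $O_1+O_2=\Sigma$. Choosing first $w$, then $s$, then $\tau$ small, we get $R_i>0$ and a constant $K$ such that, for all controls,
\begin{equation}\label{order}
|S_i-C_i-R_iO_i|\le\tfrac1{10}R_i\Sigma+K(N_1+N_2).
\end{equation}

Put $J_i=S_i-K'N_i+KN_j$. When player $i$ goes first, $O_i\to\Sigma$ and $N_i\to0$. So every $\ep$-Nash equilibrium satisfies $J_i\ge C_i+\frac9{10}R_i\Sigma-\ep$ for $i=1,2$. On the other hand, if $K'$ is large then \eqref{order} gives, for all controls,
\begin{equation}\label{sum}
\frac{J_1-C_1}{R_1}+\frac{J_2-C_2}{R_2}\le\frac{12}{10}\,\Sigma .
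\end{equation}
This is a contradiction for small $\ep$.

If $h_{2k}=-h_{1k}$, then $R_1=R_2$ and $S_1+S_2=0$. Take $K'=K$, so that $J_1+J_2=0$. The left side of \eqref{sum} is then constant. Applying \eqref{order} to controls with $N_1,N_2\to0$ shows that \eqref{sum} still holds.
\fproof

\subsection{The zero-sum case}

If $h_{2k}=-h_{1k}$, then $P_1=P_2$ and $Q_1=Q_2$. So Theorems \ref{mfs} and \ref{mfn} cover all cases.

\begin{corollary}
Let $\GC_0^1\cap\GC_0^2$ be atomless, let $h_{2k}=-h_{1k}$ for $k=1,2$, and fix $b$ and $\si$. The game has an $\ep$-saddle point in strategies with delay, for all $\ep>0$, all $X(0)$ and all admissible zero-sum payoffs $f_i,g_i$, if and only if
\[
[\la_1,\la_2]=0,\qquad P_1\le0,\qquad Q_1\le0 .
\]
\end{corollary}

In the non-zero-sum case our results leave one situation undecided. It occurs when the fields commute and neither player is patient, but the players never have an advantage of the same kind at the same point.

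\section{Applications}

In the first two applications we keep the regularity assumptions of Section 5, and for the statements on non-existence we assume that $\GC_0^1\cap\GC_0^2$ is atomless.

\subsection{Return to the harvesting problem}
In Section \ref{ex1} we have $\la_1=\la_2=-1$, $h_{ii}=h_i-K\le0$ and $h_{ij}=0$. Therefore
\[
P_i=\frac{\partial h_i}{\partial x}(x,y),\qquad Q_i=\frac{\partial h_i}{\partial y}(x_i,y)\,\varphi'(x_j).
\]
Theorem \ref{mfs}, and Theorem \ref{mfn} with $x_1=x_2$, give the following.

\begin{theorem}
If the unit revenue of at least one fleet is nonincreasing in both the local stock $x$ and the mean stock $y$, then the harvesting game has $\ep$-Nash equilibria for all $\ep>0$, all initial states and all admissible $f_i,g_i$. If $h_1=h_2$, this condition is also necessary.
\end{theorem}

In particular, one fleet with a fixed price is enough for existence, whatever the other earns. If both fleets have a revenue which increases with the stock, like the revenue $h_0X$ of \cite{HOS}, then for some payoffs the race to fish leaves no approximate equilibrium. The same is true when the revenue depends only on the mean stock and increases with it.

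\subsection{Return to the investment problem}
In Section \ref{ex2} we add the two capacities to the state. The directions are then constant, $Q_i=0$, and $P_i=\partial c_i/\partial\xi_j$. So $\ep$-Nash equilibria exist, for any information structure, as soon as one firm's price is never raised by the rival's capacity. If at some point each firm's capacity raises the other's price, they fail to exist for some payoffs and initial capacities.

\subsection{Return to the game with two instruments}
In Section \ref{ex3} let $a\in C_b^2$. The game is irreversible, with $\phi=x_1+x_2$, and $[\la_1,\la_2]=(a'/a)\la_2$. By Corollary \ref{scalar}, it has a value for every running payoff if and only if $a$ is nondecreasing. This holds for any admissible $b$ and $\si$, so noise does not remove the obstruction.

Finally, take $d=3$, $\la_1=(1,0,0)$ and $\la_2=(0,1,\sin x_1)$. The bracket $(0,0,\cos x_1)$ leaves the span of the two directions. Hence for every choice of the prices $c_1,c_2$ there is a smooth running payoff with compact support for which the game has no value.

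\end{document}
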